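\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Greedy}{\textsc{Greedy-UCB}}
\newcommand{\Cert}{\textsc{Certified-Matching}}

\title{Instance-Optimal Regret Minimization in Matching Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a rank-1 matching bandit, a learner repeatedly splits $2N$ items into pairs and observes a noisy product of the two parameters of each pair. Sentenac et al.\ obtained regret $O(N\log N\log T/\Delta)$, where $\Delta$ is the smallest gap. We give an explicit function $K(u)$ of the parameters, computable by shortest paths, and a polynomial-time algorithm with regret $O(K(u)\log T+\Delta^{-1}\log^3(2/\Delta))$ at every horizon. For Gaussian noise, the first term is optimal up to a constant at every instance whose parameters stay away from the top of their range, and the exponent of $\Delta$ in the second term cannot be improved. The worst-case value of $K(u)$ is of order $\min\{N,\log(2/\Delta)\}/\Delta$.
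\end{abstract}

\section{Introduction}

A platform that forms teams of two often has to learn the quality of its users from the outcomes of the teams. Sentenac, Yi, Calauz\`enes, Perchet and Vojnovi\'c \cite{SYCPV} model this as a semi-bandit problem. Each of $2N$ items has an unknown parameter $u_i\in(0,1)$, the learner selects a perfect matching in each round, and each selected pair $\{i,j\}$ returns a noisy reward of mean $u_iu_j$. Their main regret theorem states that the \textsc{Adaptive-Matching} algorithm has regret $O(N\log N\log T/\Delta)$, up to an additive term independent of $T$.

This paper determines the right coefficient of $\log T$ for each vector $u$. Learning the best matching amounts to ranking items, and there are two ways to rank two of them. One can play both against a common partner. One can also measure each of them separately along an odd closed walk, as in the identity $u_i^2=(u_iu_j)(u_ku_i)/(u_ju_k)$. Odd walks can be cheaper by an unbounded factor. We show that choosing the cheaper method between each two consecutive optimal pairs is optimal up to a constant.

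\subsection{Related work}

The closest work after \cite{SYCPV} is by Gaudel and Rodet \cite{GR}. For Bernoulli rewards, they state a bound $O(N\log T/\Delta)$ and a finer one, both with an $O(\log\log T)$ remainder whose dependence on the instance is not specified. The finer bound comes from exchanging items between consecutive optimal pairs. Its coefficient corresponds to the quantity $A(u)$ of Section~\ref{sec:comp}. We always have $K(u)\le A(u)$, and the ratio $A(u)/K(u)$ is unbounded already for six items.

In a general structured bandit, the optimal coefficient of $\log T$ is the value of the program of Graves and Lai \cite{GL}. Generic algorithms attain it under regularity conditions \cite{CMP,DM,WF}. Here that program has one variable for each perfect matching and a continuum of constraints. Polynomial-time methods are known for combinatorial semi-bandits without the rank constraint \cite{CCG}. We do not aim at the exact numerical constant. Our contribution is to evaluate the rank-1 coefficient up to a constant factor, and to attain it in polynomial time with a nearly optimal remainder.

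We use several known ideas. Comparing weak items against a strong one is from \cite{SYCPV}. The estimate, test and commit scheme is from \cite{LS17,DM}. The role of odd cycles in symmetric rank-1 completion is described in \cite{SC}, and estimation along paths in logarithmic coordinates appears in \cite{KT}. Our allocation of samples along a walk is that of Elfving \cite{Elf}. Greedy selection on optimistic indices appears in \cite{LLC}, and the self-bounding step in Appendix~\ref{app:greedy} follows \cite{WC}.

\subsection{Organization of the paper and contributions}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. All proofs are in the appendices. The results are as follows.
\begin{itemize}
\item[i)] A simple algorithm, \Greedy, has regret $O(\min\{N,\log(2/\Delta)\}\log T/\Delta)$ with no additive term (Theorem~\ref{thm:greedy}). This is the optimal dependence on $N$ and $\Delta$ under sub-Gaussian noise.
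\item[ii)] The main algorithm, \Cert, has regret $O(K(u)\log T+\Delta^{-1}\log^3(2/\Delta))$ (Theorem~\ref{thm:upper}).
\item[iii)] For Gaussian noise, a lower bound of order $K(u)\log T$ holds instance by instance (Theorem~\ref{thm:lower}). The second term in ii) cannot be replaced by $\Delta^{-1+\eta}$ for any $\eta>0$ (Proposition~\ref{prop:rem}).
\end{itemize}

\section{Objectives and problem statement}\label{sec:model}

\paragraph{Noise model.} Let $N\ge2$ and $u\in(0,1)^{2N}$. An edge $e=\{i,j\}$ has mean $W_e=u_iu_j$. In round $t$ the learner selects a perfect matching $m_t$ and observes $W_e+\varepsilon_{e,t}$ for each $e\in m_t$. The noise variables are independent and satisfy $\E e^{\lambda\varepsilon_{e,t}}\le e^{\lambda^2/2}$ for all real $\lambda$. All matchings below are perfect.

\paragraph{Optimal matching.} In the analysis we label the items so that $u_1\ge\dots\ge u_{2N}$. The learner does not know this order. By rearrangement, the best matching of any even set of items pairs them consecutively. Thus the optimal matching $m^*$ consists of the \emph{blocks} $P_k=\{2k-1,2k\}$. We write $x'$ for the partner of $x$ in $m^*$, and set
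\[
h_s=u_s-u_{s+1},\quad d_k=h_{2k-1},\quad g_k=h_{2k},\quad D_k=d_k+g_k+d_{k+1},\quad \Delta_k=D_kg_k .
\]
As in \cite{SYCPV}, we assume throughout that $m^*$ is unique. Equivalently, $g_k>0$ for $1\le k<N$.

\paragraph{Regret minimization.} Let $\gap(m)=\sum_{e\in m^*}W_e-\sum_{e\in m}W_e$ and $\Delta=\min_{m\ne m^*}\gap(m)$. For a known horizon $T\ge2$, the regret is $R(T)=\sum_{t\le T}\gap(m_t)$. Our bounds involve
\begin{equation}\label{eq:Lambda}
\Lambda:=1+\sum_{s=1}^{2N-1}\frac{h_s}{u_s}\ \le\ \min\{2N,\ 3+\log(1/\Delta)\},
\end{equation}
where the inequality is proved in Appendix~\ref{app:edge}.

\paragraph{Constants.} The symbols $c,C,\lesssim,\gtrsim,\asymp$ refer to positive universal constants, unless stated otherwise. They never depend on $N$, $u$ or $T$.

\section{Matching selection problem}\label{sec:main}

\subsection{The cost of exploration}

The \emph{cost} of an edge is the least regret at which it can be observed:
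\[
\Gamma_e=\min\{\gap(m): e\in m\}.
\]
It has the closed form \eqref{eq:Gamma}. One matching reveals many edges, but the next lemma shows that observing them together saves at most a factor of two.

\begin{lemma}\label{lem:add}
Every matching $m$ satisfies $\sum_{e\in m}\Gamma_e\le2\gap(m)$.
\end{lemma}

Give the edge $e$ the \emph{length} $\ell_e=\sqrt{\Gamma_e}/W_e$. A walk is \emph{odd} if it has an odd number of edges. Let $\phi(x)$ be half the length of a shortest odd closed walk from $x$. The edges of $m^*$ have length zero, so $\phi$ takes a single value $\phi_k$ on $P_k$. With $\bar\phi_k=\max\{\phi_k,\phi_{k+1}\}$, define
\begin{equation}\label{eq:K}
H_k=\min_{i\le 2k-1}\frac{\Gamma_{i,2k+1}}{u_i^2g_k^2},\qquad
\Phi_k=\frac{\bar\phi_k^2\,u_{2k}^2}{g_k^2},\qquad
K(u)=\sum_{k=1}^{N-1}\min\{H_k,\Phi_k\}.
\end{equation}
Here $H_k$ is the price of ranking items $2k$ and $2k+1$ against the best common partner, and $\Phi_k$ is the price of measuring them separately. A shortest odd closed walk is a shortest path between the two copies of its base point in the bipartite double cover of the graph. Hence $K(u)$ is computable in polynomial time.

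\subsection{Regret minimization}

\subsubsection{\Greedy\ algorithm}

We start with an algorithm that will also serve as a subroutine. It keeps an upper confidence bound for every edge. It builds each matching by repeatedly taking the edge with the largest bound among the items that are still unmatched. The details and the proof are in Appendix~\ref{app:greedy}.

\begin{theorem}\label{thm:greedy}
For every $T\ge2$, \Greedy\ satisfies $\E[R(T)]\le C\,\dfrac{\Lambda}{\Delta}\log T$.
\end{theorem}

\subsubsection{\Cert\ algorithm}

The main algorithm first learns, at moderate confidence, which comparisons are cheap. It then performs only those comparisons at the confidence that the horizon requires. It makes attempts with rapidly growing time limits until one succeeds.

\begin{quote}
\textbf{Algorithm sketch (one attempt).}
\begin{enumerate}
\item Run \Greedy\ until it has identified the blocks and their order.
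\item Estimate the edge costs up to constant factors.
\item Estimate the useful edge means up to constant factors.
\item Verify the order of consecutive blocks, using for each comparison a common partner or two odd walks, whichever is cheaper. If all tests pass, commit to the matching.
\end{enumerate}
\end{quote}

\begin{theorem}[upper bound]\label{thm:upper}
\Cert\ uses only $N$ and $T$ as inputs, and performs a number of arithmetic operations per round that is polynomial in $N$. For every $T\ge2$,
\[
\E[R(T)]\le C\left(K(u)\log T+\frac{\Lambda^2}{\Delta}\log\frac2\Delta\right).
\]
\end{theorem}

Call an algorithm \emph{consistent on} $(0,B)^{2N}$ if its expected regret is $o(T^\eta)$, for every $\eta>0$, at every vector of that set with a unique optimal matching.

\begin{theorem}[lower bound]\label{thm:lower}
Let the noise be standard Gaussian and let $B\ge1$. Every algorithm that is consistent on $(0,B)^{2N}$ satisfies, at every $u\in(0,1)^{2N}$ with a unique optimal matching,
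\[
\liminf_{T\to\infty}\frac{\E[R(T)]}{\log T}\ge c\,(1-u_1/B)^2K(u).
\]
\end{theorem}

For $B=1$, the leading terms of the two theorems match up to a universal constant at every instance with, say, $u_1\le0.99$. For $B=2$ they match at every $u\in(0,1)^{2N}$. Indeed, \Cert\ run on the observations divided by $4$ is consistent on $(0,2)^{2N}$, and $K(u/2)=4K(u)$. Both theorems are proved in Appendix~\ref{app:cert}.

\subsection{Comparison with local exploration}\label{sec:comp}

Comparing $2k$ with $2k+1$ against the neighboring item $2k-1$ has price
\[
A_k=\frac{\Delta_k}{u_{2k-1}^2g_k^2},\qquad\text{and we set}\quad A(u)=\sum_{k<N}A_k .
\]

\begin{proposition}\label{prop:K}
\begin{itemize}
\item[(i)] We always have $1\le K(u)\le A(u)\le2\Lambda/\Delta$.
\item[(ii)] If $u_{s+1}\ge u_s/4$ for all $s$, then $K(u)\asymp A(u)$.
\item[(iii)] For all $N\ge2$ and $0<\delta\le1/(32N^2)$, there is $u\in(0,1/2)^{2N}$ with $\Delta\ge\delta$ and $K(u)\gtrsim\min\{N,\log(1/\delta)\}/\delta$.
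\end{itemize}
\end{proposition}

Every instance has $\Delta\le9/N^2$, so (iii) covers the whole range of gaps up to a constant. Together with Theorem~\ref{thm:lower}, it shows that $\min\{N,\log(2/\Delta)\}$ is the best possible replacement for the factor $N\log N$ of \cite{SYCPV}.

Three examples show the size of the gain. For $u_i=\frac12-\frac{i}{8N}$, the coefficient in \cite{SYCPV} is of order $N^3\log N$, whereas $K\asymp A\asymp N$. For $u=(\frac12,3\epsilon,2\epsilon,2\epsilon,\epsilon,\epsilon)$ with small $\epsilon$, we have $A\asymp\epsilon^{-2}$, while using item $1$ as the partner gives $K\lesssim\epsilon^{-1}$. Finally, on the instances \eqref{eq:example} the ratio $K/\sum_kH_k$ tends to zero, so the odd walks cannot be left out of \eqref{eq:K}. The same instances show that the remainder in Theorem~\ref{thm:upper} has the right exponent.

\begin{proposition}\label{prop:rem}
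Let $N=4$ and let the noise be standard Gaussian. For any $\eta>0$ and any finite $C_\eta$, no algorithm satisfies $\E[R(T)]\le C_\eta\,(K(u)\log T+\Delta^{-1+\eta})$ for all instances and all $T\ge2$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:comp}.

\appendix

\section{Properties of the edge costs}\label{app:edge}

An edge $\{i<j\}$ \emph{crosses the cut} $s$ if $i\le s<j$. For a matching $m$, let $\nu(s,t)$ be the number of its edges that cross both $s$ and $t$. Then $\nu(s,s)$ has the parity of $s$. Expanding $2u_iu_j=u_i^2+u_j^2-(\sum_{i\le s<j}h_s)^2$ gives
\begin{equation}\label{eq:area}
\gap(m)=\sum_{s<t}\nu(s,t)h_sh_t+\frac12\sum_s\big(\nu(s,s)-\one_{s\text{ odd}}\big)h_s^2 ,
\end{equation}
in which every coefficient is nonnegative.

The best matching containing $\{i<j\}$ pairs the other items consecutively. It crosses each odd cut once, each even cut in $[i,j)$ twice, and no other cut. Apart from $\{i,j\}$, its only edges that cross several cuts are $\{i-1,i+1\}$ if $i$ is even and $\{j-1,j+1\}$ if $j$ is odd. When $i$ is even and $j=i+1$, these two are replaced by $\{i-1,i+2\}$. Hence
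\begin{equation}\label{eq:Gamma}
\Gamma_{ij}=\sum_{i\le s<t<j}h_sh_t+\sum_{\substack{i\le s<j\\ s\text{ even}}}h_s^2
+\one_{i\text{ even}}h_{i-1}h_i+\one_{j\text{ odd}}h_{j-1}h_j+\one_{i\text{ even},\,j=i+1}h_{i-1}h_{i+1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Sum \eqref{eq:Gamma} over the edges of $m$. The first two terms give $X=\sum_{s<t}\nu(s,t)h_sh_t$ and $Y=\sum_{s\text{ even}}\nu(s,s)h_s^2$. By \eqref{eq:area}, $2X+Y\le2\gap(m)$. It remains to show that the last three terms sum to at most $X$.

Their monomials $h_sh_t$ are distinct, because each item lies in one edge of $m$. So it suffices to check that $\nu(s,t)\ge1$ for each of them. Let $\{i<j\}\in m$. If $i$ is even, some edge crosses the odd cut $i-1$. It does not end at $i$, so it also crosses $i$. If moreover $j=i+1$, it also crosses $i+1$. If $j$ is odd, some edge crosses $j$. It does not start at $j$, so it also crosses $j-1$.
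\end{proof}

\begin{lemma}\label{lem:facts}
The following hold whenever the indices are in range.
\begin{itemize}
\item[(a)] If $e$ crosses the cut $2k$, then $\Delta_k\le\Gamma_e\le1$. Moreover, $\Gamma_{2k-1,2k+1}=\Delta_k$ and $\Delta=\min_k\Delta_k$.
\item[(b)] For fixed $i$, both $\Gamma_{ij}$ and $\ell_{ij}$ are nondecreasing in $j\ge i+2$.
\item[(c)] If $i\le2k-1$, then $\Gamma_{i,2k+2}\le(1+d_{k+1}/g_k)\,\Gamma_{i,2k+1}$.
\item[(d)] $\Gamma_{ij}\ge\frac12\sum_{i\le s<j}h_s(u_i-u_j-h_s)$ for $i<j$.
\item[(e)] $\Gamma_{2k-2,2k+1}/u_{2k-2}^2\ge\Delta_k/(4u_{2k-1}^2)$.
\item[(f)] $u_s-u_{s+4}\ge\sqrt\Delta$, \ $N\le3/\sqrt\Delta$, and $u_{2N-2}\ge\Delta$.
\item[(g)] $H_kg_k^2\le1$, and $\Gamma_{iy}\ge H_kg_k^2u_i^2$ for all $i\le2k$ and $y\in P_{k+1}$.
\item[(h)] $|\phi(i)-\phi(j)|\le\ell_{ij}$, and $\phi_k$ is at least the smallest length of an edge leaving $P_k$.
\end{itemize}
\end{lemma}

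\begin{proof}
(a) Formula \eqref{eq:Gamma} contains $d_kg_k$, $g_k^2$ and $g_kd_{k+1}$, and contains nothing else when $e=\{2k-1,2k+1\}$. Every edge outside $m^*$ crosses an even cut, which gives the value of $\Delta$. Replacing $\{i,i'\},\{j,j'\}$ by $\{i,j\},\{i',j'\}$ costs $(u_i-u_{j'})(u_{i'}-u_j)\le1$.

(b) Passing from $j$ to $j+1$ adds at least $(u_i-u_j)h_j$ to \eqref{eq:Gamma} and removes at most $h_{j-1}h_j$. Also, $W_{ij}$ does not increase.

(c) By \eqref{eq:Gamma}, $\Gamma_{i,2k+2}\le\Gamma_{i,2k+1}+(u_i-u_{2k+1})d_{k+1}$ and $\Gamma_{i,2k+1}\ge(u_i-u_{2k+1})g_k$.

(d) The right side is the first term of \eqref{eq:Gamma}.

(e) If $u_{2k-2}\le2u_{2k-1}$, use (a). Otherwise $\Gamma_{2k-2,2k+1}\ge g_{k-1}^2\ge u_{2k-2}^2/4$, while $\Delta_k\le u_{2k-1}^2$.

(f) We have $D_k\ge\sqrt{\Delta_k}\ge\sqrt\Delta$. Any four consecutive increments include the three that form some $D_k$. Also $\sum_kD_k\le2$, and $u_{2N-2}\ge g_{N-1}\ge\Delta_{N-1}$.

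(g) Taking $i=2k-1$ in \eqref{eq:K} gives $H_kg_k^2\le\Delta_k/u_{2k-1}^2\le1$. With (a), this settles the case $i=2k$. For $i\le2k-1$, use (b).

(h) A closed walk from $i$ becomes one from $j$ by adding $\{i,j\}$ twice. An odd closed walk from $P_k$ must leave $P_k$ and return to it.
\end{proof}

Each $h_s/u_s$ is at most $\min\{1,\log(u_s/u_{s+1})\}$. Together with $u_{2N-2}\ge\Delta$, this proves \eqref{eq:Lambda}. Setting $q_k=D_k/u_{2k-1}\le1$, we also have
\begin{equation}\label{eq:Ak}
H_k\le A_k=q_k^2/\Delta_k\le q_k/\Delta,\qquad \sum_kq_k\le2\Lambda .
\end{equation}

\section{\Greedy\ algorithm}\label{app:greedy}

\subsection{Algorithm description}

The algorithm has a parameter $L\ge1$. An empirical mean $\hat W_e$ of $n$ observations has \emph{radius} $\epsilon_e=\sqrt{2L/n}$, and is \emph{accurate} if $|\hat W_e-W_e|\le\epsilon_e$. For fixed $n$, the probability that an inaccurate mean occurs is at most $2e^{-L}$. This is the Chernoff bound for sub-Gaussian martingales, so it allows adaptive sampling times.

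Let $U_e=\hat W_e+3\epsilon_e$, with $U_e=\infty$ if $e$ has not been observed. In each round, for $k=1,\dots,N$, let $e_k$ maximize $U_e$ among the edges disjoint from $e_1,\dots,e_{k-1}$. Play $\{e_1,\dots,e_N\}$ and update the means. For Theorem~\ref{thm:greedy}, take $L=\log(4N^3T^2)$.

\subsection{Proof of the upper bound}

For an edge $e=\{i<j\}$, let $j^+=2\lceil j/2\rceil$ and $\kappa_e=(u_i-u_{j^+})/u_i$.

\begin{lemma}\label{lem:order}
List the edges of a matching $m$ in any order. For $e=\{i<j\}\in m$, let $z(e)$ be the smallest item in a later edge, and let $\rho_e=u_i(u_{z(e)}-u_j)_+$. For the last edge, let $\rho_e=0$. Then
\[
\gap(m)\le\sum_{e\in m\setminus m^*}\kappa_e\rho_e .
\]
\end{lemma}

\begin{proof}
Let $I_e=\{s:i\le s<j^+\}$ and $J_e=\{s:z(e)\le s<j\}$, with $J_e=\emptyset$ for the last edge. Then $\kappa_e\rho_e=(\sum_{I_e}h_s)(\sum_{J_e}h_s)$. By \eqref{eq:area}, it suffices to prove for $s\le t$ that
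\begin{equation}\label{eq:charge}
\nu(s,t)-\one_{s=t\text{ odd}}\le\sum_{e\in m\setminus m^*}\big(\one_{s\in I_e,\,t\in J_e}+\one_{t\in I_e,\,s\in J_e}\big).
\end{equation}
Let $F$ be the set of edges of $m\setminus m^*$ that cross both cuts. Each $e\in F$ other than the last one is followed by an item at most $s$, so $s\in I_e$ and $t\in J_e$.

If $s=t$, the right side of \eqref{eq:charge} is therefore at least $2(|F|-1)_+$. The left side is even and at most $|F|$, so \eqref{eq:charge} holds.

If $s<t$, the left side equals $|F|$, which we may assume is positive. Let $f$ be the last edge of $F$. If $t\in J_f$, we are done. Otherwise, every other edge containing an item at most $t$ precedes $f$. It is then enough to find $e=\{i<j\}\in m\setminus m^*$, different from $f$, with $i\le t<j^+$ and $s<j$. Such an edge has $t\in I_e$ and $s\in J_e$, and so supplies the missing unit.

If $t$ is even, or if $t$ is odd and $\{t,t+1\}\in m$, parity gives a second edge of $m\setminus m^*$ that crosses $t$, and we take it. In the remaining case, $t$ is odd and we take the edge containing the item $t$.
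\end{proof}

\begin{lemma}\label{lem:G}
$\sum_{e\notin m^*}\kappa_e^2/\Gamma_e\lesssim\Lambda/\Delta$.
\end{lemma}

\begin{proof}
Let $b=j-i\ge8$. Among $h_i,\dots,h_{j-1}$ there are $\lfloor b/4\rfloor$ disjoint runs of four increments. By Lemma~\ref{lem:facts}(f), $u_i-u_j\ge b\sqrt\Delta/6$, and $u_i-u_j-h_s\ge b\sqrt\Delta/11$ for $i\le s<j$. Part (d) then gives
\begin{equation}\label{eq:long}
\Gamma_{ij}\ge(u_i-u_j)\,b\sqrt\Delta/22 .
\end{equation}
Using part (a) for $j-i<8$, we get $\Gamma_{ij}\gtrsim(j-i)^2\Delta$ for every edge outside $m^*$.

Now $\kappa_{ij}^2\le2(1-u_j/u_i)^2+2\cdot\one_{j\text{ odd}}\,h_j/u_j$. The second term contributes $O(\Lambda/\Delta)$, since $\sum_i(j-i)^{-2}$ is bounded. For the first term, the edges with $j-i<8$ contribute $O(\Lambda/\Delta)$, since $(1-u_j/u_i)^2\le\sum_{i\le s<j}h_s/u_s$.

For the remaining edges, use \eqref{eq:long} and expand $u_i-u_j=\sum_{i\le s<j}h_s$. At most $b$ edges with $j-i=b$ cross a given cut $s$, and each of them has $u_i\ge\max\{u_s,b\sqrt\Delta/6\}$. So their contribution is at most a constant times
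\[
\frac1{\sqrt\Delta}\sum_sh_s\sum_{b\ge1}\frac1{\max\{u_s,b\sqrt\Delta/6\}^2}\le\frac{12}{\Delta}\sum_s\frac{h_s}{u_s}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:greedy}
As long as all its means are accurate, \Greedy\ has total regret $O(\Lambda L/\Delta)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:order} with the greedy order. Suppose $e=\{i<j\}$ is being played for the $n_e$-th time. If $e$ is not last, the edge $\{i,z(e)\}$ was available when $e$ was chosen, so $u_iu_{z(e)}\le U_e$. For $n_e\ge2$, this gives $\rho_e\le4\epsilon_e\le8\sqrt{L/n_e}$. For $n_e=1$, the same bound follows from $\rho_e\le1$. By Lemma~\ref{lem:add},
\[
\gap(m_t)=2\gap(m_t)-\gap(m_t)\le\sum_{e\in m_t\setminus m^*}\Big(16\kappa_e\sqrt{L/n_e}-\frac{\Gamma_e}2\Big).
\]
An edge played $n$ times contributes at most $32\kappa_e\sqrt{Ln}-n\Gamma_e/2\le512L\kappa_e^2/\Gamma_e$ in total. Lemma~\ref{lem:G} concludes the proof.
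\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
If $T<N$, then $R(T)\le N^2\le9/\Delta$. Otherwise $L\lesssim\log T$. An inaccurate mean occurs with probability at most $4N^2Te^{-L}=1/(NT)$, which adds at most $1$ to the expected regret. Apply Lemma~\ref{lem:greedy}.
\end{proof}

\section{\Cert\ algorithm}\label{app:cert}

\subsection{Algorithm description}

Attempt $a=0,1,\dots$ uses $M=M_a=(2N)^{2^a}$. Radii are computed with $L=L_a=6\log M$ in Phases 1--3, and with $L'=4\log(2NT)$ in Phase 4. Every estimation task uses fresh observations. The attempt is abandoned, and the next one starts, in any of three cases: Phases 1--3 have not finished after $M$ rounds; an instruction cannot be carried out; or the schedule of Phase 4, which is computed before it is played, is longer than $ML'$ rounds.

\paragraph{Phase 1: ordered blocks.} Run \Greedy\ until it proposes $(e_1,\dots,e_N)$ such that
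\[
\hat W_f+\epsilon_f<\hat W_{e_k}-\epsilon_{e_k}\quad\text{for all $k<N$ and all edges $f$ joining $e_k$ to $e_{k+1}$},
\]
with all these edges already observed. Call this matching $\hat m$, and call the $e_k$ its blocks. A \emph{couple at $k$} is a pair $(x,y)\in e_k\times e_{k+1}$. In this description, $x'$ is the partner of $x$ in $\hat m$.

\paragraph{Phase 2: costs.} For each couple $(x,y)$, alternate between $\hat m$ and the matching in which $x$ and $y$ are exchanged. Stop when, after equally many plays of both, $\hat W_{x'x}-\hat W_{x'y}\ge8\epsilon$, where $\epsilon$ is their common radius. Set $\hat p_{xy}=\hat W_{x'x}$ and $\hat r_{xy}=1-\hat W_{x'y}/\hat W_{x'x}$. Then find a positive vector $v$ such that, for all couples,
\begin{equation}\label{eq:LP}
\hat p_{xy}/2\le v_xv_{x'}\le2\hat p_{xy},\qquad \hat r_{xy}/2\le1-v_y/v_x\le2\hat r_{xy}.
\end{equation}
Let $\hat\Delta$ be the smallest positive gap under $v$. Let $m_e$ be a best matching containing $e$ under $v$, and let $c_e=\gap_v(m_e)+\hat\Delta^6$. From now on, to \emph{sample} $e$ means to play $m_e$ and record the observation of $e$.

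\paragraph{Phase 3: means.} Let $\hat q_k$ be the largest $\hat r_{xy}$ over the couples at $k$. Group the blocks $e_k$ by the value of $\lfloor4\sum_{j<k}\hat q_j\rfloor$. The items of a group with several blocks form one \emph{class}. A group with a single block gives two singleton classes. The \emph{type} of an edge is the unordered pair of classes of its endpoints.

For each type, take an edge $f$ of that type with the smallest $c_f$, and sample it $\lceil C_1L/(\hat\Delta c_f)\rceil$ times. Here $C_1$ is a universal constant fixed below. For every edge $e$ of that type, set $w_e=(\hat W_f-\epsilon_f)_+/4$ and $\hat\ell_e=\sqrt{c_e}/w_e\in(0,\infty]$.

\paragraph{Phase 4: tests.} For each couple $(x,y)$, write $\hat r=\hat r_{xy}$, and choose a test of smallest finite price among the following.
\begin{itemize}
\item \emph{Partner test} with $i\notin\{x,y\}$. Its price is $(c_{ix}+c_{iy})/(w_{ix}\hat r)^2$. Sample each of $\{i,x\}$ and $\{i,y\}$ exactly $\lceil512L'/(w_{ix}\hat r)^2\rceil$ times. Accept if $\hat W_{ix}-\epsilon_{ix}>\hat W_{iy}+\epsilon_{iy}$.
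\item \emph{Walk test.} Take $\hat\ell$-shortest odd closed walks from $x$ and from $y$, each with fewer than $4N$ edges, and let $\hat\ell$ be the sum of their lengths. The price is $\hat\ell^2/\hat r^2$. For each occurrence of an edge $e$ in these walks, draw $\lceil512L'\hat\ell/(\hat\ell_ew_e^2\hat r^2)\rceil$ fresh samples. Let $S_x$ and $S_y$ be the alternating sums of the $\log\hat W_e$ along the two walks, starting with a plus sign. Let $\bar V^2=\sum\epsilon_e^2/(\hat W_e-\epsilon_e)_+^2$, summed over occurrences. Accept if $\bar V\le1/2$ and $S_x-S_y>2\bar V$.
\end{itemize}
If all tests accept, play $\hat m$ until the horizon. Otherwise start the next attempt.

In the variables $\log v_i$, system \eqref{eq:LP} bounds sums and differences of two variables, so it reduces to a shortest-path problem. The other computations are sorting and shortest paths. This gives the claimed operation count, where logarithms, exponentials and square roots count as single operations.

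\subsection{Proof of the upper bound}

Let $\mathcal A_a$ be the event that all means formed in Phases 1--3 of attempt $a$ are accurate. A union bound over at most $2N^2M+8NM+2N^2\le2M^3$ means gives
\begin{equation}\label{eq:PA}
\Pb(\mathcal A_a^c)\le4M_a^{-3}.
\end{equation}
We write $p_k=u_{2k-1}u_{2k}$ and $r_{xy}=1-u_y/u_x$. For $x\in P_k$ and $y\in P_{k+1}$, we have $g_k/u_{2k}\le r_{xy}\le q_k$. Exchanging $x$ and $y$ in $m^*$ has gap $p_kr_{xy}r_{x'y'}$. Consequently,
\begin{equation}\label{eq:swap}
W_{x'x}-W_{x'y}=p_kr_{xy}\ge\Delta,\qquad \frac{p_kr_{xy}r_{x'y'}}{(p_kr_{xy})^2}\le A_k .
\end{equation}

\begin{lemma}\label{lem:phases}
Fix a universal constant $C_0$, and let $C_1$ be large enough in terms of $C_0$. On $\mathcal A_a$, Phases 1--3 have regret $O(\Lambda^2L/\Delta)$, and they finish within $O(L\Delta^{-8})$ rounds unless the time limit interrupts them. When they finish:
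\begin{itemize}
\item[(i)] $e_k=P_k$ for all $k$, and $r_{xy}/2\le\hat r_{xy}\le2r_{xy}$ for all couples;
\item[(ii)] $\hat\Delta\asymp\Delta$ and $\gap(m_e)\lesssim c_e\asymp\Gamma_e+\Delta^6$, with constants independent of $C_0$ and $C_1$;
\item[(iii)] $w_e\le W_e$ for all $e$, and $w_e\ge W_e/32$ whenever $c_e/W_e^2\le C_0/\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Phase 1.} The stopping rule implies $W_{x'y}<W_{x'x}$, that is, $u_y<u_x$, for all couples. Hence $e_k=P_k$. By Lemma~\ref{lem:greedy}, the regret is $O(\Lambda L/\Delta)$, so there are $O(\Lambda L/\Delta^2)$ suboptimal rounds.

Once $m^*$ has been played more than $72L/\Delta^2$ times, all its radii are below $\Delta/6$. Suppose that it is proposed again. Since $p_k-p_{k+1}\ge\Delta$ by \eqref{eq:swap}, its blocks are chosen in the correct order. For $e=P_k$ and an edge $f$ joining $P_k$ to $P_{k+1}$, the greedy choice and \eqref{eq:swap} give
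\[
\hat W_f+3\epsilon_f\le\hat W_e+3\epsilon_e,\qquad \hat W_f-\epsilon_f\le\hat W_e+\epsilon_e-\Delta .
\]
Averaging yields $\hat W_f+\epsilon_f\le\hat W_e+2\epsilon_e-\Delta/2<\hat W_e-\epsilon_e$, so the phase stops.

\emph{Phase 2.} Let $\zeta=p_kr_{xy}$. The sampling for $(x,y)$ stops at the latest when $10\epsilon\le\zeta$. By \eqref{eq:swap}, it takes $O(L/\Delta^2)$ rounds and has regret $O(LA_k)$. By \eqref{eq:Ak}, the phase has regret $O(\Lambda L/\Delta)$. At stopping, $\zeta\ge6\epsilon$. Thus $\zeta$ and $p_k$ are estimated with relative errors at most $1/3$ and $1/6$. This proves (i), and shows that $u$ itself satisfies \eqref{eq:LP}.

Let $v$ be any solution of \eqref{eq:LP}. Then $p_k(v)\asymp p_k$ for $k<N$, and $r_{xy}(v)\asymp r_{xy}$ for all couples. The latter relation extends to any $y$ in a later block than $x$. Indeed, along a chain of couples from $x$ to $y$ with values $r_1,r_2,\dots$, we have $r_{xy}=1-\prod_j(1-r_j)\asymp\min\{1,\sum_jr_j\}$.

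Now let $m\ne m^*$, and let $P_k=\{x,x'\}$ be the first block not in $m$. Then $k<N$, and $m$ contains edges $\{x,y\}$ and $\{x',z\}$ with $y,z$ in later blocks. Replacing them by $\{x,x'\}$ and $\{y,z\}$ increases the reward by $p_kr_{xz}r_{x'y}$. Iterating expresses $\gap(m)$ as a sum of such positive terms, with indices that depend only on $m$. The same expression holds for $v$. Hence $\gap_v(m)\asymp\gap(m)$ for every $m$, which proves (ii).

\emph{Phase 3.} We have $q_k/2\le\hat q_k\le2q_k$, so there are $O(\Lambda)$ classes by \eqref{eq:Ak}. If $P_k,\dots,P_l$ form a group with $k<l$, then $\sum_{k\le j<l}q_j<1/2$, and therefore $u_{2k-1}-u_{2l}\le\sum_{k\le j<l}D_j\le u_{2k-1}/2$. So parameters in one class differ by a factor of at most $2$, and means of one type differ by a factor of at most $4$. In particular, $w_e\le W_f/4\le W_e$.

If $c_e/W_e^2\le C_0/\Delta$, then $\epsilon_f\le(2\hat\Delta c_e/C_1)^{1/2}\le W_e/16\le W_f/4$ for $C_1$ large enough. Thus $w_e\ge(W_f-2\epsilon_f)/4\ge W_e/32$. Finally, by (ii), each of the $O(\Lambda^2)$ types has regret $O(L/\Delta)$ and takes $O(L\Delta^{-7})$ rounds. Since $\Lambda\le2N\le6/\sqrt\Delta$, the bound on the total time follows.
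\end{proof}

\begin{lemma}\label{lem:price}
For a suitable universal $C_0$, the following holds on $\mathcal A_a$ once Phase 3 has finished. Each couple at $k$ has a test of price $O(\min\{H_k,\Phi_k\})$. The schedule of Phase 4 has regret $O(K(u)L')$ and length $O(L'\Delta^{-8})$.
\end{lemma}

\begin{proof}
Call \emph{ideal price} the price computed with $W$ and $r_{xy}$ in place of $w$ and $\hat r$.

\emph{A partner of ideal price $O(H_k)$.} Let $i$ attain the minimum that defines $H_k$. If $i\ge2k-2$, then $A_k\le4H_k$ by Lemma~\ref{lem:facts}(a,e), and the partner $x'$ works by \eqref{eq:swap}. If $i\le2k-3$, then parts (b) and (c) give
\[
\frac{\Gamma_{ix}}{(u_x-u_y)^2}\le\frac{\Gamma_{i,2k+1}}{g_k^2},\qquad\frac{\Gamma_{iy}}{(u_x-u_y)^2}\le\frac{\Gamma_{i,2k+1}}{g_k^2},
\]
where we used $u_x-u_{2k+2}\ge g_k+d_{k+1}$. So the partner $i$ works. In both cases the term $\Delta^6$ in $c_e$ is absorbed, because the edge at $y$ has cost at least $\Delta$.

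\emph{Walks of ideal price $O(\Phi_k)$, when $\Phi_k<H_k$.} Lemma~\ref{lem:facts}(g,h) gives $\phi_N^2\ge H_{N-1}g_{N-1}^2/u_{2N-1}^2$, so $\Phi_{N-1}\ge H_{N-1}$. Hence $k\le N-2$, and $x,y\notin P_N$. Also $\Delta\le\bar\phi_k^2\le\Phi_k\le1/\Delta$.

Take $\ell$-shortest odd closed walks from $x$ and $y$ that are simple paths in the double cover. Each has fewer than $4N$ edges and never uses the same edge twice in succession. Each of their edges outside $m^*$ has $W_e=\sqrt{\Gamma_e}/\ell_e\ge\Delta/2$. Any item of $P_N$ on the walks meets such an edge, so its parameter is at least $\Delta/2$. All other items have parameter at least $\Delta$. Thus $W_e\ge\Delta^2/4$ along both walks, and
\[
\sum\frac{\sqrt{c_e}}{W_e}\lesssim\bar\phi_k+N\frac{\Delta^3}{\Delta^2}\lesssim\bar\phi_k+\sqrt\Delta\lesssim\bar\phi_k .
\]
Since $r_{xy}\ge g_k/u_{2k}$, the ideal price is $O(\Phi_k)$.

By \eqref{eq:Ak}, these ideal prices are at most $C_0/\Delta$ for a universal $C_0$, which we now fix. For every edge whose mean occurs in one of them, $c_e/W_e^2$ is at most that ideal price. Lemma~\ref{lem:phases}(i,iii) therefore bounds the actual prices by a constant times the ideal ones.

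All sample sizes exceed $1$ before rounding. So if a test uses sample sizes $n_e$, then $\sum n_ec_e$ is at most $1024L'$ times its price. The regret bound follows from $\gap(m_e)\lesssim c_e$. The length bound follows from $c_e\gtrsim\Delta^6$ and $K(u)\le2\Lambda/\Delta\lesssim\Delta^{-2}$.
\end{proof}

For a walk test, put $\xi_e=\hat W_e/W_e-1$ and $V^2=\sum\epsilon_e^2/W_e^2$. Let $\mathcal B$ be the event that, in every Phase 4, all means are accurate and every walk test satisfies $|\sum\pm\xi_e|\le V$, with the signs of $S_x-S_y$. Given the past, the schedule is fixed, and this sum is sub-Gaussian with variance proxy $V^2/(2L')$. There are at most $T$ attempts, each with at most $36N^2$ such conditions. Thus
\begin{equation}\label{eq:PB}
\Pb(\mathcal B^c)\le72N^2Te^{-L'}\le1/(NT).
\end{equation}

\begin{lemma}\label{lem:test}
On $\mathcal B$, the algorithm can commit only to $m^*$. On $\mathcal B\cap\mathcal A_a$, every test completed in attempt $a$ accepts.
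\end{lemma}

\begin{proof}
On $\mathcal B$, an accepting partner test implies $u_x>u_y$. For a walk test, the alternating sums telescope, so that
\[
S_x-S_y=2\log(u_x/u_y)+\sum\pm\log(1+\xi_e).
\]
Accuracy gives $V\le\bar V$ and $\sum\xi_e^2\le V^2$. Since $|\log(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$, we obtain
\[
|S_x-S_y-2\log(u_x/u_y)|\le V+V^2\le2V\qquad\text{whenever }V\le1/2 .
\]
So acceptance again implies $u_x>u_y$. If this holds for all couples, then $\hat m=m^*$.

Assume also $\mathcal A_a$, and write $r=r_{xy}$. Then $w_e\le W_e$ and $\hat r\le2r$. A partner test has radii at most $W_{ix}r/8$, while $W_{ix}-W_{iy}=W_{ix}r$, so it accepts. A walk test has $V\le\hat r/16\le r/8$. Thus $\hat W_e-\epsilon_e\ge3W_e/4$ and $\bar V\le r/6$. Finally, $S_x-S_y\ge2r-2V>2\bar V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<N$, then $R(T)\le9/\Delta$. Assume $T\ge N$, so that $L'\lesssim\log T$. By \eqref{eq:PB}, the event $\mathcal B^c$ contributes at most $1$ to the expected regret.

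Attempt $a$ always has regret at most $NM_a(1+L')\le M_a^2L'$. On $\mathcal B$, Lemma~\ref{lem:test} shows that committing costs nothing, and that at most one attempt satisfying $\mathcal A_a$ plays its Phase 4. Hence, on $\mathcal B$,
\[
R(T)\lesssim K(u)L'+\sum_a\one_{\text{attempt $a$ starts}}\,\frac{\Lambda^2L_a}{\Delta}+\sum_a\one_{\mathcal A_a^c}\,M_a^2L' .
\]
By \eqref{eq:PA}, the last sum has expectation $O(L')$. This is $O(K(u)L')$ by Proposition~\ref{prop:K}(i).

Let $a^*$ be the first index with $M_a\ge C\Delta^{-16}$. For $C$ large enough, Lemmas~\ref{lem:phases} and~\ref{lem:price} show that an attempt $a\ge a^*$ is not abandoned on $\mathcal A_a$. So, on $\mathcal B$, an attempt $a>a^*$ starts only if $\mathcal A_{a-1}$ fails. The middle sum therefore contributes at most
\[
\frac{\Lambda^2}{\Delta}\Big(2L_{a^*}+\sum_{a\ge1}4L_aM_{a-1}^{-3}\Big)\lesssim\frac{\Lambda^2}{\Delta}\log\frac2\Delta .
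\]
Here we used that either $M_{a^*}=2N\le6/\sqrt\Delta$ or $M_{a^*}<C^2\Delta^{-32}$.
\end{proof}

\subsection{Proof of the lower bound}

Let $n_e(T)$ be the number of rounds in which $e$ is played, and write $W_e(v)=v_iv_j$ for $e=\{i,j\}$. The Bretagnolle--Huber inequality and the divergence decomposition \cite[Theorem 14.2 and Lemma 15.1]{LS20} give, for every event $E$ determined by the first $T$ rounds,
\begin{equation}\label{eq:BH}
\Pb_u(E)+\Pb_v(E^c)\ge\frac12\exp\Big(-\frac12\sum_e\E_u[n_e(T)]\,(W_e(v)-W_e)^2\Big).
\end{equation}

\paragraph{Step 1: reduction to a family of alternatives.} Let $R_*$ be the limit inferior in Theorem~\ref{thm:lower}, which we may assume is finite. Pass to a subsequence that attains it and along which $\E_u[n_e(T)]/\log T\to z_e<\infty$ for every $e\notin m^*$. By Lemma~\ref{lem:add}, $\sum_{e\notin m^*}z_e\Gamma_e\le2R_*$.

Call $v\in(0,B)^{2N}$ \emph{confusing} if $W_e(v)=W_e$ for all $e\in m^*$, and $v_{2k+1}\ge v_{2k}$ for some $k$. We claim that every confusing vector satisfies
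\begin{equation}\label{eq:info}
\sum_{e\notin m^*}z_e(W_e(v)-W_e)^2\ge2 .
\end{equation}
By continuity, we may perturb $v$ within each block, keeping the block products fixed. So we may assume that its coordinates are distinct and that $v_{2k+1}>v_{2k}$. Then $v$ has a unique optimal matching. This matching is not $m^*$, since otherwise $P_{k+1}$ would lie entirely above $P_k$ under $v$, although its product is smaller. Let $E$ be the event that $m^*$ is played fewer than $T/2$ times. By consistency, the left side of \eqref{eq:BH} is $o(T^{\eta-1})$ for every $\eta>0$. This proves \eqref{eq:info}.

It follows that, for any confusing vectors $v^k$ and weights $\lambda_k\ge0$,
\begin{equation}\label{eq:dual}
\sum_k\lambda_k(W_e(v^k)-W_e)^2\le Z\,\Gamma_e\ \text{ for all }e\quad\Longrightarrow\quad R_*\ge\frac1Z\sum_k\lambda_k .
\end{equation}
Put $\theta=\max\{1/2,u_1/B\}$. Call an index $k<N$ \emph{narrow} if $u_{2k+1}>\theta u_{2k}$, and \emph{wide} otherwise.

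\paragraph{Step 2: perturbation profiles.} We build one perturbation for each $k$, in such a way that their total effect on any edge is bounded by a constant times its length. Let
\[
\ell_k^*=\ell_{2k-1,2k+1},\qquad\sigma_k=\min\{\ell_k^*,\bar\phi_k\},\qquad\beta_k=\sigma_k/\bar\phi_k\in(0,1].
\]
Lemma~\ref{lem:facts}(h) gives $|\phi_k-\phi_{k+1}|\le\sigma_k$, and hence
\begin{equation}\label{eq:decay}
(1-\beta_k)\bar\phi_k\le\min\{\phi_k,\phi_{k+1}\}.
\end{equation}
Define a profile $f^k$ on the blocks $l=1,\dots,N$ by
\[
f^k_l=\begin{cases}\one_{l>k}\,\phi_l\,\beta_k\prod_{k<j<l}(1-\beta_j)&\text{if }\phi_{k+1}\ge\phi_k,\\[2pt]
\one_{l\le k}\,\phi_l\,\beta_k\prod_{l\le j<k}(1-\beta_j)&\text{otherwise.}\end{cases}
\]
One of $f_k^k$ and $f_{k+1}^k$ equals $\sigma_k$, and the other is zero. By \eqref{eq:decay}, the profile is nonincreasing away from these two blocks, so $0\le f^k_l\le\sigma_k$.

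Consider the profiles of the first kind. Since $\sum_{k<l}\beta_k\prod_{k<j<l}(1-\beta_j)\le1$, they satisfy $\sum_kf_l^k\le\phi_l$ and
\[
\sum_k|f^k_l-f^k_{l+1}|\le\beta_l\phi_{l+1}+|\phi_l-(1-\beta_l)\phi_{l+1}|\le3\sigma_l .
\]
The second kind is symmetric. Summing over all $k$, we get
\begin{equation}\label{eq:profile}
\sum_kf_l^k\le2\phi_l,\qquad\sum_k|f_l^k-f_{l+1}^k|\le6\ell_l^* .
\end{equation}

Set $\psi_i^k=(-1)^{\lfloor i/2\rfloor}f^k_{\lceil i/2\rceil}$. We claim that
\begin{equation}\label{eq:psi}
\sum_k|\psi_i^k+\psi_j^k|\le18\,\ell_{ij}\qquad\text{for all }i<j .
\end{equation}
There are four cases.
\begin{itemize}
\item On the edges of $m^*$, the left side is zero.
\item On $\{2l-1,2l+1\}$ and $\{2l,2l+2\}$, the two signs are opposite. The left side is at most $6\ell_l^*\le6\ell_{ij}$, by \eqref{eq:profile} and Lemma~\ref{lem:facts}(a).
\item On $\{2l,2l+3\}$, the signs are again opposite, which gives the bound $6(\ell_l^*+\ell_{l+1}^*)$. Parts (a) and (e) of Lemma~\ref{lem:facts} give $\ell_l^*\le\ell_{ij}$ and $\ell_{l+1}^*\le2\ell_{ij}$.
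\item For every other edge, $i$ lies on a triangle of length at most $2\ell_{ij}$. If $i$ is even and $j=i+1$, take $\{i-1,i,i+1\}$. If $i$ is odd and $j\ge i+3$, take $\{i,i+2,i+3\}$. If $i$ is even and $j\ge i+4$, take $\{i,i+3,i+4\}$. Each triangle contains an edge of $m^*$, and its other two edges have length at most $\ell_{ij}$ by parts (a) and (b). Hence $\phi(i)\le\ell_{ij}$ and $\phi(j)\le2\ell_{ij}$. The first inequality of \eqref{eq:profile} gives the bound $6\ell_{ij}$.
\end{itemize}

\paragraph{Step 3: narrow indices.} For a narrow $k$, let $\tau_k=\log(u_{2k}/u_{2k+1})$ and
\[
v_i^k=u_i\exp(\pm\tau_k\psi_i^k/\sigma_k),\qquad\lambda_k=\sigma_k^2/\tau_k^2 .
\]
Since $|\psi^k_{2k}-\psi^k_{2k+1}|=\sigma_k$, we can choose the sign, common to all $i$, so that $v^k_{2k}=v^k_{2k+1}$. The block products are unchanged, and $v_i^k<u_1/\theta\le B$. So $v^k$ is confusing.

On each edge, the exponent has absolute value at most $2\log2$, and $|e^x-1|\le3|x|$ in that range. By \eqref{eq:psi},
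\[
\sum_{k\text{ narrow}}\lambda_k(W_{ij}(v^k)-W_{ij})^2\le9W_{ij}^2\sum_k(\psi_i^k+\psi_j^k)^2\lesssim\Gamma_{ij}.
\]
Since $\tau_k\le2g_k/u_{2k}$, implication \eqref{eq:dual} yields
\begin{equation}\label{eq:narrow}
R_*\gtrsim\sum_{k\text{ narrow}}Q_k,\qquad Q_k:=\frac{\sigma_k^2u_{2k}^2}{g_k^2}\ge\min\{A_k,\Phi_k\}\ge\min\{H_k,\Phi_k\}.
\end{equation}

\paragraph{Step 4: wide indices.} Let $k$ be wide, so that $g_k\ge(1-\theta)u_{2k}$, and put $\pi_k=H_kg_k^2\le1$.

First suppose that $k\le N-2$ and that $k+1$ is narrow. By Lemma~\ref{lem:facts}(h), $\sigma_{k+1}$ is at least the length of some edge leaving $P_{k+1}$. An edge to an earlier block has length at least $\sqrt{\pi_k}/u_{2k}$, by (g). An edge to a later block has length at least $g_{k+1}/(u_{2k}u_{2k+2})$, by (a). Using $g_{k+1}\le u_{2k+2}$ in the first case and $\pi_k\le1$ in the second, we obtain
\[
Q_{k+1}\ge\pi_k/u_{2k}^2\ge(1-\theta)^2H_k .
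\]
So \eqref{eq:narrow} gives $R_*\gtrsim(1-\theta)^2\sum H_k$, summed over these $k$.

For every other wide $k$, either $k=N-1$ or $k+1$ is wide. Let $v^k$ agree with $u$ except that $v^k_{2k+1}=u_{2k}$ and $v^k_{2k+2}=u_{2k+2}u_{2k+1}/u_{2k}$, and let $\lambda_k=H_k$. This vector is confusing, and both coordinates move by at most $g_k$. For $y\in P_{k+1}$ and $z\notin P_{k+1}$, it follows that
\[
\lambda_k(W_{yz}(v^k)-W_{yz})^2\le\pi_ku_z^2 .
\]
If $z\le2k$, this is at most $\Gamma_{yz}$, by (g). If $z\ge2k+3$, it is at most $u_{2k+2}^2\le g_{k+1}^2/(1-\theta)^2\le\Gamma_{yz}/(1-\theta)^2$. An edge meets at most two blocks, so \eqref{eq:dual} applies with $Z=2/(1-\theta)^2$. Thus $R_*\gtrsim(1-\theta)^2\sum H_k$ over these $k$ as well.

Adding the three bounds gives $R_*\gtrsim(1-\theta)^2K(u)$. Since $1-\theta\ge(1-u_1/B)/2$, Theorem~\ref{thm:lower} follows.\qed

\section{Comparison with local exploration}\label{app:comp}

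\subsection{Proof of Proposition~\ref{prop:K}}

(i) The upper bounds follow from \eqref{eq:Ak}. For the lower bound, let $k$ minimize $g_k$, so that $\Delta\ge g_k^2$. Then $H_k\ge1$. Also $\phi_{k+1}\ge\sqrt\Delta/u_{2k+1}$ by Lemma~\ref{lem:facts}(h), so $\Phi_k\ge1$.

(ii) Let $x\in P_l$, and let $\{x,z\}$ cross the cut $2k$, where $k\in\{l-1,l\}$. We claim that
\begin{equation}\label{eq:regular}
\Gamma_{xz}/u_z^2\gtrsim\Delta_k/u_{2l}^2 .
\end{equation}
If $u_z<8u_x$, this follows from Lemma~\ref{lem:facts}(a). Otherwise $u_z-u_x\ge\frac78u_z$, and each increment between $z$ and $x$ is at most $\frac34u_z$. Part (d) then gives $\Gamma_{xz}\gtrsim u_z^2$, while $\Delta_k\le u_{2k-1}^2\lesssim u_{2l}^2$.

For a block $l$, let $k(l)$ be an index in $\{l-1,l\}\cap[1,N-1]$ with the smallest $g_k$. Put $\bar g_l=g_{k(l)}$ and $Y_l=(1+d_l/\bar g_l)/u_{2l}^2$. Every index $k$ in that set has $\Delta_k\ge(d_l+\bar g_l)\bar g_l$. So \eqref{eq:regular} and Lemma~\ref{lem:facts}(h) give $\phi_l^2\gtrsim(d_l+\bar g_l)\bar g_l/u_{2l}^4$, and hence $\Phi_{k(l)}\gtrsim Y_l$. Applying \eqref{eq:regular} to the block $k(l)+1$ gives $H_{k(l)}\gtrsim Y_l$. Each $k$ equals $k(l)$ for at most two blocks, so $K(u)\gtrsim\sum_lY_l$. Finally, $A_k\le Y_k+Y_{k+1}$.

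(iii) Let $J=\min\{N-1,\lfloor\log_{16}(1/(8\delta))\rfloor\}\ge1$ and $l_0=N-J$. For $l<l_0$, set $u_{2l-1}=u_{2l}=\frac14+\frac{l_0-l}{4N}$. Set $u_{2l_0-1}=\frac14$, and continue with
\[
u_{2l}=u_{2l-1}/2\quad(l_0\le l\le N),\qquad u_{2l+1}=u_{2l}-\delta/u_{2l}\quad(l_0\le l<N).
\]
By induction, for $l_0\le l<N$ we have $u_{2l}\ge4^{l_0-l}/8\ge\sqrt{2\delta}$, and thus $u_{2l+1}\ge u_{2l}/2$. So (ii) applies. For $l<l_0$, we have $\Delta_l\ge1/(16N^2)\ge\delta$. For $l_0\le l<N$, we have $\Delta_l\ge d_lg_l=\delta$ and $A_l\ge d_l/(u_{2l-1}^2g_l)=1/(4\delta)$. Hence $K(u)\gtrsim J/\delta\gtrsim\min\{N,\log(1/\delta)\}/\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:rem}}

We may assume $\eta\le2/3$. For small $\delta$, put $\epsilon=\delta^{\eta/4}$, $\rho=\delta/\epsilon^4\le\epsilon^2$ and $g=\epsilon\rho$. Let
\begin{equation}\label{eq:example}
u=\Big(\tfrac12,\ \tfrac12,\ \tfrac12-\rho,\ \epsilon+g,\ \epsilon,\ \epsilon,\ \epsilon-\sqrt\delta,\ \epsilon-\sqrt\delta\Big).
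\end{equation}
Then $\Delta_1\asymp\rho$, $\Delta_2\asymp g$ and $\Delta=\Delta_3=\delta$. The triangles $\{1,2,3\}$ and $\{5,6,7\}$ give $\phi_2\lesssim\sqrt\rho$ and $\phi_3\lesssim\sqrt\delta/\epsilon^2=\sqrt\rho$. Hence
\[
K(u)\le A_1+\Phi_2+A_3\lesssim\frac1\rho+\frac{\rho\epsilon^2}{g^2}+\frac1{\epsilon^2}\lesssim\frac1\rho=\delta^{-1+\eta},
\]
whereas $H_2\ge\Delta_2/g^2\gtrsim1/g=\delta^{-1+3\eta/4}$.

Let $v$ be $u$ with coordinates $4$ and $5$ exchanged. It has the same values of $K$ and $\Delta$. Every matching has an edge leaving $\{1,2,3,4\}$ or an edge leaving $\{1,2,3,5\}$, since otherwise the odd set $\{1,2,3\}$ would be a union of edges. In the first case the matching has gap at least $\Delta_2$ under $u$, and in the second case under $v$.

Take $T=\lceil g^{-2}\rceil$, and let $E$ be the event that the first case occurs in at least half of the rounds. In each round, at most two observed means differ between $u$ and $v$, each by at most $g/2$. So \eqref{eq:BH} gives
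\[
\E_u[R(T)]+\E_v[R(T)]\ge\frac{T\Delta_2}{2}\big(\Pb_u(E)+\Pb_v(E^c)\big)\gtrsim\frac1g=\delta^{-1+3\eta/4}.
\]
The supposed guarantee bounds the left side by $O(C_\eta\,\delta^{-1+\eta}\log(1/\delta))$. This is a contradiction as $\delta\to0$.\qed

\end{document}
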